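# Nested Pure Exploration in Adaptive Rounds: Query-Optimal Planning at Fixed Horizon $H$ and Accuracy Takes $\Theta((\log^* n)^H)$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A near-best arm among $n$ can be found with optimal query complexity in about $\log^* n$ rounds. In planning and in games, the value of an arm is itself the outcome of further selections. We determine what this nesting costs in rounds.

For planning $H$ steps ahead with a simulator, $n$ actions and an arbitrary state space, we find the $R$-round query complexity up to a constant factor, for every fixed horizon, number of rounds, confidence and small accuracy. It is $n^H$ times an explicit product of $H$ iterated logarithms. At fixed horizon, accuracy and confidence, the optimal $O(n^H)$ queries take $(1+o(1))(\log^* n)^H/H!$ rounds.

Without chance moves, the hierarchy stops at its second level. For complete $n$-ary minimax trees with noisy leaves and any fixed depth $d\ge2$, optimal query complexity at fixed confidence takes $(\frac12+o(1))(\log^* n)^2$ rounds.

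## 1 Introduction

In pure exploration, a learner samples from several alternatives in order to choose a good one. In the *adaptive round* model it submits its queries in rounds, and it sees the answers only when a round ends. Agarwal et al. [2] and Jin, Shi, Xiao and Chen [1] showed that choosing among $n$ arms needs very little adaptivity: about $\log^* n$ rounds are as good as any number.

Arm selection is often a subroutine of a larger decision, and that decision is often another selection.

**Simulation-based planning.** The value of an action is the expected value of the best action in the next state. Simulations run in parallel, but each change of the sampling plan requires a synchronization.

**Two-stage advertisement.** A campaign brings visitors of many kinds, and each kind is then shown the offer that suits it best. Comparing campaigns means solving a selection problem for each sampled kind.

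**Worst-case selection.** A treatment may be judged by its effect on the group that responds least. Choosing it is a max-min problem, the simplest game tree.

Each inner selection takes several rounds. One might hope to overlap the rounds of different levels, so that their numbers add. We show that for planning this is impossible, and we find the exact tradeoff. For deterministic games the answer turns out to be different.

### 1.1 Problem Formulation

**Problem 1 (planning).** Every state has $n$ actions, and the state space is arbitrary. A query $(v,a)$ returns an independent sample $(w,v')$ of a reward $w\in[0,1]$ and a next state. Put $V_0=0$ and

$$\theta_h(v,a)=\mathbf E[w+V_{h-1}(v')],\qquad V_h(v)=\max_a\theta_h(v,a).$$

Given $v_0$, the learner must return an action $a$ with $\theta_H(v_0,a)\ge V_H(v_0)-\epsilon$, with probability at least $1-\delta$.

A round is a finite list of queries. Each query starts from $v_0$, from a state already seen, or from the still unseen outcome of an earlier query in the list. Thus one round can order whole trajectories. Remark 1 treats the model in which it cannot. The case $H=1$ is PAC best-arm selection.

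**Problem 2 (game trees).** A complete $n$-ary tree of depth $d$ has alternating max and min levels, with max at the root. Each leaf is an arm with rewards in $[0,1]$, and its value is its mean. A query pulls a leaf. With probability at least $1-\delta$, the learner must return a child of the root whose minimax value is within $\epsilon$ of the best.

Let $\mathcal Q_{\rm plan}(R)$ and $\mathcal Q_{\rm game}(R)$ be the least worst-case expected numbers of queries among algorithms with at most $R$ rounds.

Throughout, $0<\epsilon\le1/12$, $0<\delta\le1/2$, and $n$ exceeds a constant depending only on $H$ or $d$. The sign $\lesssim$ hides a factor depending only on $H$ or $d$. We write

$$L_0=n,\qquad L_{q+1}=\max\{1,\ln L_q\},\qquad J=\log^*n=\min\{q:L_q=1\}.$$

### 1.2 State of the Art

For one selection at constant confidence, Median Elimination [3] uses $O(n/\epsilon^2)$ queries and $O(\log n)$ rounds. Jin et al. [1] reduce the rounds to $O(\log^*n)$, and they use $O(nL_R/\epsilon^2)$ queries when $R$ rounds are allowed. Agarwal et al. [2] had obtained such bounds for a known gap, together with the lower bound $\Omega(nL_R/(R^4\epsilon^2))$.

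For planning at fixed $H,\epsilon,\delta$, the sparse sampling method of Kearns, Mansour and Ng [4] uses one round and $O((n\log n)^H)$ queries. A single hidden reward forces $\Omega(n^H)$ queries. Later adaptive planners such as [11], and the algorithms for game trees in [8, 9, 10], are designed to minimize queries only.

For either nested problem, we know of no earlier round lower bound beyond the $\log^*n$ of a single selection.

### 1.3 Our Results

Let $T_h(j)=\binom{j+h-1}{h}$. For $h\ge1$, Pascal's rule gives $T_h(0)=0$ and

$$T_h(j)=\sum_{q=1}^jT_{h-1}(q).$$

Let $j_h(t)$ be the largest $j$ with $T_h(j)\le t$. Define $c_0(t)=1$ for $t\ge1$. For $h,t\ge1$, define

$$c_h(t)=L_j\cdot c_{h-1}\big(t-T_h(j-1)\big),\qquad j=j_h(t). \tag{1}$$

**Theorem 1.** *For $H\ge1$ and $1\le R\le T_H(\log^*n)$,*

$$\frac1{R^H}\cdot\frac{n^Hc_H(R)}{\epsilon^2}\ \lesssim\ \mathcal Q_{\rm plan}(R)\ \lesssim\ \frac{n^Hc_H(R)}{\epsilon^2}\,\ln^{3H-1}\!\Big(\frac1\epsilon\Big)\ln\frac1\delta .$$

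*In particular, $\mathcal Q_{\rm plan}(R)=\Theta(n^Hc_H(R))$ for fixed $H,R,\epsilon,\delta$. The lower bound holds even if all transition probabilities are known.*

**Theorem 2.** *For $d\ge2$ and $1\le R\le T_2(\log^*n)$, let $j$ be the largest integer with $j(j+1)/2\le R$. Then*

$$\frac1{R^2}\cdot\frac{n^dL_j}{\epsilon^2}\ \lesssim\ \mathcal Q_{\rm game}(R)\ \lesssim\ \frac{n^dL_j}{\epsilon^2}\ln\frac1\delta .$$

**Theorem 3.** *Let $n\to\infty$ with the other parameters fixed.*

*(a) $\mathcal Q_{\rm plan}(R)\gtrsim n^H$ for every $R$. For every sufficiently large constant $C$, the least $R$ with $\mathcal Q_{\rm plan}(R)\le Cn^H$ is*

$$(1+o(1))\,(\log^*n)^H/H!.$$

*(b) Let $d\ge2$. Then $\mathcal Q_{\rm game}(R)\gtrsim n^d/\epsilon^2$ for every $R$. For every sufficiently large constant $C$, the least $R$ with $\mathcal Q_{\rm game}(R)\le Cn^d/\epsilon^2$ is*

$$(1+o(1))\,(\log^*n)^2/2.$$

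| | $R=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $10$ |
|---|---|---|---|---|---|---|---|
| One selection [1, 2] | $L_1$ | $L_2$ | $L_3$ | $L_4$ | $L_5$ | $L_6$ | $L_{10}$ |
| Planning, $H=2$ | $L_1^2$ | $L_1L_2$ | $L_2^2$ | $L_2L_3$ | $L_2L_4$ | $L_3^2$ | $L_4^2$ |
| Planning, $H=3$ | $L_1^3$ | $L_1^2L_2$ | $L_1L_2^2$ | $L_2^3$ | $L_2^2L_3$ | $L_2^2L_4$ | $L_3^3$ |
| Game trees, $d\ge2$ | $L_1$ | $L_1$ | $L_2$ | $L_2$ | $L_2$ | $L_3$ | $L_4$ |

Table 1: The factor by which $R$ rounds cost more than full adaptivity, for fixed $\epsilon,\delta$. Every entry is tight up to a constant.

So sparse sampling has the optimal dependence on $n$ among one-round planners. Each of the next $H$ rounds turns exactly one of its factors $\log n$ into $\log\log n$. In a game tree, the order of the cost falls only when $R$ reaches a triangular number.

The main contribution is the lower bound of Theorem 1. It cannot come from a general rule that round complexities multiply under nesting, since Theorem 2 refutes such a rule.

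## 2 Algorithms for Nested Selection

All proofs are in Appendix B.

### 2.1 Elimination with a Reserve

An inner selection returns a biased estimate, and we use a different inner procedure in each stage. The errors must therefore not accumulate over stages. We borrow the remedy of Jin et al. [1], which is to store a random high-ranking arm at every stage. We store an order statistic with it, so that their second test of the stored arm is not needed.

**Algorithm 1: Select$(j,\kappa)$**

1. Let $S_j$ contain all arms. Put $n_j=n$, and $n_q=\lfloor n/L_q^\kappa\rfloor$ for $0\le q<j$.
2. For stages $q=j,j-1,\dots,1$:
   - Obtain a fresh estimate $Y_a$ of each $a\in S_q$, and sort the arms by decreasing estimate.
   - Let $u_q$ be the estimate in position $n_{q-1}+1$.
   - Draw $a_q$ uniformly from the first $n_{q-1}+1$ arms.
   - Let $S_{q-1}$ consist of the first $n_{q-1}$ arms.
3. Return the pair $(\hat u,\hat a)=(u_q,a_q)$ with the largest $u_q$.

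**Lemma 1.** *Let $1\le j\le J$, $\kappa\ge2$, $\lambda\ge1$ and $n\ge\max\{3,(\ln n)^{\kappa+1}\}$. Let the arms have values $\theta_a$, with maximum $\theta^*$. Suppose that, given the past, the estimates of stage $q$ are independent and satisfy*

$$\Pr[Y_a>\theta_a+\alpha]\le e^{-(\kappa+\lambda+1)L_q},\qquad \Pr[Y_a<\theta_a-\alpha]\le\beta_q .$$

*Then*

$$\Pr[\hat u<\theta^*-\alpha]\le\sum_q\beta_q,\qquad \Pr[\hat u>\theta^*+\alpha]\le n^{1-\lambda},\qquad \Pr[\theta_{\hat a}<\hat u-\alpha]\le e^{1-\lambda}.$$

### 2.2 Planning

Later stages have fewer survivors. They can afford inner procedures that use more queries and fewer rounds. Stage $q<j$ receives $T_{h-1}(q)$ rounds, and the first stage receives all the others. The dependence on $\epsilon$ is controlled by multilevel Monte Carlo [12], which has been applied to repeatedly nested expectations in [13].

**Algorithm 2: Plan$(v,h,t,\alpha,\lambda)$**

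1. Replace $t$ by $\min\{t,T_h(J)\}$. Put $j=j_h(t)$ and $t_j=t-T_h(j-1)$. For $q<j$, put $t_q=T_{h-1}(q)$.
2. Put $I=\lceil\log_2(8/\alpha)\rceil$ and $m_i=\lceil576H^2I\,4^{-i}/\alpha^2\rceil$.
3. Return Select$(j,H+1)$ on the actions of $v$. In stage $q$, estimate action $a$ by the median of $g_q$ independent copies of
$$Z=\sum_{i=1}^I\big(\text{mean of $m_i$ independent draws of }G_i-G_{i-1}\big),$$
where $g_q$ is the least odd integer at least $(H+\lambda+2)L_q$. A draw makes one query $(v,a)$, which yields $(w,v')$. Its two terms are computed by
$$G_0=0,\qquad G_i=w+\text{Value}(v',h-1,t_q,2^{-i}).$$
All draws of a stage run in parallel.

**Value$(v,h,t,\xi)$** returns $0$ if $h=0$. Otherwise it runs Plan$(v,h,t,\xi/2,1+\ln(4H^2/\xi^2))$ and returns $\hat u$, clipped to $[0,h]$.

We extend (1) by $c_h(0)=n$ for $h\ge1$.

**Lemma 2.** *Let $1\le h\le H$, $0\le t\le t'$ and $j=j_h(t)$. Then $L_j\le c_h(t)\le L_j^h$ and $c_h(t')\lesssim c_h(t)$. Also $c_h(T_h(q))=L_q^h$ for $q\ge1$.*

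**Lemma 3.** *Let $1\le h\le H$, $t\ge1$, $\alpha\le1/4$ and $\lambda\ge1$. Plan uses at most $t$ rounds, and its first round does not depend on the identity of $v$. It makes*

$$\lesssim\lambda\,n^hc_h(t)\,\alpha^{-2}\ln^{3h-1}(2/\alpha)$$

*queries. Each of the three events in Lemma 1, with $\theta_a=\theta_h(v,a)$, has probability at most $e^{1-\lambda}$.*

Taking $\alpha=\epsilon/2$ and $\lambda=1+\ln(2/\delta)$ gives the upper bound of Theorem 1.

**Remark 1.** Suppose that a query may start only from a state seen in an earlier round. Each stage then needs one extra round to draw its successors. At $t=T_h(q)$ the number of rounds satisfies $U_0=0$ and $U_h(q)=\sum_{i=1}^q(1+U_{h-1}(i))$. Hence $U_h(q)=\binom{q+h}{h}-1$, and Theorem 3(a) holds in this model too.

### 2.3 Game Trees

The errors in Lemma 1 are asymmetric. Select almost never overestimates a maximum, and it underestimates only if the best child is underestimated. If the children are minima, also computed by Select, they are almost never underestimated.

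Two alternating levels therefore give error probability $1/\mathrm{poly}(n)$ at no extra order of cost. All higher levels can then be computed without further queries.

**Lemma 4.** *For $d\ge2$ and $1\le j\le J$, Problem 2 can be solved in $T_2(j)$ rounds with $\lesssim n^dL_j\epsilon^{-2}\ln(1/\delta)$ queries.*

## 3 The Lower Bound for Planning

### 3.1 Three Tools

A *test* is a finite set of arms with two priors on their Bernoulli means, all of which lie in $(0,1)$. A *learner* is any randomized procedure that pulls these arms in rounds, some of which may be empty. It makes $N_r$ pulls in round $r$ and $N$ pulls in all.

Let $P_0,P_1$ be the laws of its transcript, including its random seed, under the two priors. Put

$$\Lambda=\frac{dP_1}{dP_0},\qquad \mathrm{KL}=\mathbf E_1\ln\Lambda,\qquad D=\mathbf E_0(\sqrt\Lambda-1)^2 .$$

The ratio $\Lambda$ is a fixed function of the observed outcomes. It factors over groups of arms that are independent under both priors. A learner for several independent groups *induces* a learner for any one group, with the same rounds, by simulating the others from its seed.

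Our invariants assign a price to a pull in each round. They say that the information gained is at most the expected total price. Such bounds are linear, so they can be summed over subproblems however the learner divides its effort.

The first tool changes the law under which the cost is measured. Round-by-round arguments of this kind underlie the single-level bounds in [5, 2, 7].

**Lemma 5.** *Let $x_0,\dots,x_t,\pi_1,\dots,\pi_t\ge0$. Suppose that for $1\le s\le t$, every $s$-round learner satisfies*

$$P_1[\ln\Lambda>x_s]\le\sum_{r\le s}\pi_r\mathbf E_1N_r+\eta .$$

*Then every $t$-round learner satisfies*

$$P_1[\ln\Lambda>x_t]\le t\Big(\sum_{r\le t}\pi_re^{x_{r-1}}\mathbf E_0N_r+\eta\Big).$$

The second tool handles a decision node. It is a form of the truncated second moment method [14]. Fix $M=e^4\sqrt n$.

**Lemma 6.** *Take $m$ independent copies of a test. Under $P_0$ all copies follow prior 0. Under $P_{(a)}$, copy $a$ alone follows prior 1. Let $\Lambda_a$ be the likelihood ratio of copy $a$, and put $\rho=\frac1m\sum_aP_{(a)}[\Lambda_a>M]$.*

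*(a) For $P_0$ against $\frac1m\sum_aP_{(a)}$, we have $D\le6\rho+2M/m$.*

*(b) Every output $\hat a$ satisfies $\frac1m\sum_aP_{(a)}[\hat a=a]\le\rho+M/m$.*

The third tool handles a chance node.

**Lemma 7.** *Suppose that every $s$-round learner for a test has $D\le\sum_r\pi_r\mathbf E_0N_r+\eta$, where $\pi_r,\eta\ge0$. Let $p>0$ and $p_0,p_1\in[p,1-p]$. Form a new test from $K$ copies. Under its prior $y$, each copy independently follows the old prior 1 with probability $p_y$, and the old prior 0 otherwise. Then every $s$-round learner for the new test has*

$$\mathrm{KL}\le\frac{2(p_1-p_0)^2}{p^2}\Big(\sum_r\pi_r\mathbf E_1N_r+K\eta\Big).$$

### 3.2 Choosing the Prices

The function $c_h$ satisfies an inequality of dynamic programming type. Write $\operatorname{Log}z=1+\ln\max\{1,z\}$.

**Lemma 8.** *For $1\le h\le H$ and $1\le s\le t$,*

$$c_h(t)\lesssim c_{h-1}(s)\,\operatorname{Log}\frac{c_h(t-s)}{c_h(t)} .$$

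This shows that no other length of the first stage improves Algorithm 2. A general learner, however, need not work in stages. It can begin an inner selection cheaply and reinforce it later, when outer evidence has arrived.

A constant price $1/c_h(t)$ charges too much for these reinforcements to sustain an induction. The price $1/c_h(t-r+1)$, which corresponds to a fresh start in round $r$, charges too little, because earlier pulls make later ones more useful. We use a geometric mean of the two:

$$b_h(t,r)=c_h(t)^{1-2^{-h}}\,c_h(t-r+1)^{2^{-h}},\qquad 1\le r\le t .$$

A selection preserves this form and halves the exponent.

**Lemma 9.** *Let $1\le h\le H$. Suppose that for $1\le s\le t$, every $s$-round learner for a test has*

$$\mathrm{KL}\le A\sum_{r\le s}\frac{\mathbf E_1N_r}{b_{h-1}(s,r)}+\eta .$$

*Then every $t$-round learner has*

$$P_1[\Lambda>M]\lesssim At\sum_{r\le t}\frac{\mathbf E_0N_r}{b_h(t,r)}+t\eta .$$

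### 3.3 The Hard Instances

The states form a tree. A state has level $h$ if $h$ steps remain. Put $p=1/(6H)$, and set

$$(p_0,p_1,K)=\begin{cases}\big(p,\ 1-p,\ \lceil p^{-2}\ln n\rceil\big)&\text{at levels }h<H,\\ \big(\tfrac12-3\epsilon,\ \tfrac12+3\epsilon,\ \lceil\epsilon^{-2}\ln n\rceil\big)&\text{at level }H.\end{cases}$$

States and actions have hidden types in $\{0,1\}$.

- In a state of type 0, all actions have type 0. In a state of type 1, one uniformly chosen action has type 1 and the others have type 0.
- At level 1, an action of type $y$ gives a Bernoulli$(p_y)$ reward.
- At higher levels, an action of type $y$ gives no reward and moves uniformly to one of its own $K$ successors. Their types are independent Bernoulli$(p_y)$ variables, drawn once with the instance.

Only the last rewards are unknown. We apply Lemmas 9, 6 and 7 in turn, level by level.

**Lemma 10.** *For $R\le T_H(J)$, these instances give $\mathcal Q_{\rm plan}(R)\gtrsim n^Hc_H(R)/(R^H\epsilon^2)$.*

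Lemmas 3 and 10 prove Theorem 1.

## 4 The Lower Bound for Game Trees

We use the standard hard inputs for AND-OR trees [15]. All children of a *plain* node are *marked*. A marked node has one uniformly chosen plain child, and its other children are marked.

Below a max node, a plain leaf has mean $\frac12+\epsilon$ and a marked leaf has mean $\frac12-\epsilon$. Below a min node these means are exchanged. By induction, marked max nodes and plain min nodes have value $\frac12+\epsilon$, and the other internal nodes have value $\frac12-\epsilon$. At a marked root, the plain child is therefore the only correct answer.

A *row* is a node of height 1. The next lemma limits how fast evidence can accumulate that a row is plain.

**Lemma 11.** *Consider a row that is marked under $P_0$ and plain under $P_1$. Split the rounds of a learner into an early part and a final part of at most $q$ rounds. For $x\ge4$,*

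$$P_1[\ln\Lambda>x]\lesssim\frac{\epsilon^2}{n}\,\mathbf E_1\Big[\frac{N_{\rm early}}{x}+\frac{q\,N_{\rm late}}{L_q}\Big]+\frac1{\sqrt n}.$$

The roles of the two priors alternate from one height to the next, so we must be able to exchange them.

**Lemma 12.** *If every $t$-round learner for a test has $D\le\gamma\mathbf E_0N+\eta$, with $\gamma>0$, then every such learner has $D\le24\gamma\mathbf E_1N+6\eta$.*

**Lemma 13.** *Let $d\ge2$. For $R\le T_2(J)$ and $j=j_2(R)$, we have $\mathcal Q_{\rm game}(R)\gtrsim n^dL_j/(R^2\epsilon^2)$. For every $R$, we have $\mathcal Q_{\rm game}(R)\gtrsim n^d/\epsilon^2$.*

Lemmas 4 and 13 prove Theorem 2. Theorem 3 is deduced at the end of Appendix B.

## 5 Related Work

**One level of selection.** The $\log^*n$ threshold is known for the noisy OR function [5], for coins and bandits [2, 1], and for noisy maxima and top-$k$ sets [6]. Peng and Yang [7] recently obtained iterated-logarithm tradeoffs for a product of selections with aggregate feedback, with constants independent of the number of rounds. Their selections stand side by side, and the threshold remains a single $\log^*$. Our results are new for $H\ge2$ and $d\ge2$.

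**Planning with a simulator.** For tabular Markov decision processes, one round is minimax optimal up to logarithmic factors [16, 17]. Those bounds grow with the number of states. We follow [4, 11] in requiring bounds that do not.

**Game trees with noisy leaves.** Maximin action identification was studied in [8], deeper trees in [9], and fixed budgets in [10]. These works give gap-dependent query bounds. Ours are worst-case bounds under a limit on rounds.

## 6 Conclusion

At fixed depth, accuracy and confidence, every planning step raises the power of $\log^*n$ in the optimal round complexity by one. In complete minimax trees the power stops at two.

Our constants depend on the depth. When $R$ grows with $n$, the query bounds leave factors $R^H$ and $R^2$. For planning they also leave a power of $\ln(1/\epsilon)$. Trees with unequal branching, and trees that mix the two kinds of nesting, are not treated here.

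## A Standard Inequalities

**Iterated logarithms.** The sequence $L_q$ is nonincreasing, and $L_{q+1}^{2H}\lesssim L_q$. Moreover,

$$L_q\le e^{L_{q+1}}\le eL_q,\qquad \sum_{q=1}^J\frac1{L_q}\le3,\qquad\sum_{q=1}^Je^{-L_q}\le1. \tag{2}$$

The sums are bounded using $L_J=1$, $L_{J-1}>1$ and $L_{q-1}=e^{L_q}$ for $q<J$. It follows that $\sum_{q\le J}e^{-\lambda L_q}\le e^{1-\lambda}$ for $\lambda\ge1$.

**Hoeffding's bounds.** A mean of $K$ independent variables in $[0,1]$ exceeds its expectation by $z$ or more with probability at most $e^{-2Kz^2}$, and likewise from below. The expected maximum of $n$ such centered means is at most $\sqrt{\ln n/(2K)}$.

**Divergences.** We use $D\le\mathrm{KL}\le\chi^2$. For one arm with mean $p_y$ under prior $y$, the chain rule gives

$$\mathrm{KL}\le\frac{(p_1-p_0)^2}{p_0(1-p_0)}\,\mathbf E_1N. \tag{3}$$

We have $\mathrm{KL}=\mathbf E_1[\ln\Lambda-1+1/\Lambda]$, and the integrand is nonnegative. Markov's inequality gives

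$$P_1[\ln\Lambda>x]\le2\,\mathrm{KL}/x\qquad(x\ge2). \tag{4}$$

Finally, $a\le2b+2(\sqrt a-\sqrt b)^2$. So for a function $f$ of the transcript with $0\le f\le B$,

$$\mathbf E_yf\le2\,\mathbf E_{1-y}f+2BD\qquad(y=0,1). \tag{5}$$

## B Proofs

**Proof of Lemma 1.** The assumptions give $n_j>n_{j-1}>\dots>n_0=0$, so the algorithm is well defined.

Fix a best arm. It is dropped in some stage $q$, and then $u_q$ is at least its estimate. This proves the first bound.

Put $k=n_{q-1}+1$ and $\beta=e^{-(\kappa+\lambda+1)L_q}$. By (2), $n/k\le L_{q-1}^\kappa\le e^{\kappa L_q}$. If $u_q>\theta^*+\alpha$, then $k$ arms were overestimated by more than $\alpha$. This has probability at most

$$\binom nk\beta^k\le(en\beta/k)^k\le e^{-\lambda kL_q}.$$

For $q=1$ we have $kL_q=\ln n$. For $q\ge2$ we have $k\ge n/(\ln n)^\kappa\ge\ln n$. Summing over at most $n$ stages proves the second bound.

The estimate of $a_q$ is at least $u_q$. The probability that $a_q$ is overestimated by more than $\alpha$ is at most $n\beta/k\le e^{-\lambda L_q}$. Summing over $q$ proves the third bound. $\square$

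**Proof of Lemma 2.** The bounds $L_j\le c_h(t)\le L_j^h$ are clear for $t=0$. For $t\ge1$ we have $t-T_h(j-1)\ge T_{h-1}(j)$, with equality when $t=T_h(j)$. The bounds and the identity for $c_h(T_h(q))$ follow by induction on $h$.

If $j_h(t')=j$, then $c_h(t')\lesssim c_h(t)$ follows by induction from (1), or is trivial when $j=0$. Otherwise

$$c_h(t')\le L_{j+1}^h\lesssim L_j\le c_h(t).\qquad\square$$

**Proof of Lemma 3.** We use induction on $h$. The lemma at level $h$ has two consequences for Value$(v,h,t,\xi)$ with $\xi\le1/2$. Its mean squared error is at most

$$\frac{\xi^2}4+H^2\cdot2\cdot\frac{\xi^2}{4H^2}\le\xi^2,$$

and it makes $\lesssim n^hc_h(t)\xi^{-2}\ln^{3h}(2/\xi)$ queries. Both statements are trivial for $h=0$. Assume them at level $h-1$. Since $c_h(T_h(J))=1$, we may assume $t\le T_h(J)$.

*Rounds.* The first round of an inner call does not depend on $v'$. It can therefore be submitted together with the query that produces $v'$. Stage $q$ takes at most $t_q$ rounds, and $\sum_qt_q=t$. The first round of stage $j$ does not depend on $v$.

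*Accuracy.* The expectations in $Z$ telescope, so its bias is at most $2^{-I}\le\alpha/8$. We have

$$\mathbf E(G_i-G_{i-1})^2\le9H^24^{-i},$$

by Minkowski's inequality for $i\ge2$ and by $0\le G_1\le H$ for $i=1$. Hence $\operatorname{Var}Z\le\alpha^2/64$, and $Z$ errs by more than $\alpha$ with probability at most $1/32$.

The median errs by more than $\alpha$ with probability at most $2^{g_q}32^{-g_q/2}\le e^{-g_q}$. Lemma 1 applies with $\kappa=H+1$ and $\beta_q=e^{-\lambda L_q}$.

*Queries.* Since $4^{-I}\ge\alpha^2/256$, we have $m_i\lesssim I4^{-i}\alpha^{-2}$. So one copy of $Z$ costs

$$\lesssim n^{h-1}c_{h-1}(t_q)\,\alpha^{-2}I^{3h-1}.$$

Stage $q$ uses $\lesssim\lambda n_qL_q$ copies. By Lemma 2 and (2),

$$\sum_{q\le j}n_qL_q\,c_{h-1}(t_q)\le n\,c_h(t)+n\sum_{q<j}L_q^{h-H-1}\le4n\,c_h(t).\qquad\square$$

**Proof of Lemma 4.** Put $\alpha=\epsilon/2$, $\kappa=2$ and $\lambda=d+\ln(2/\delta)$. Consider a max node of height 2. The case of a min node is symmetric.

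To estimate one of its rows in $q$ rounds, run Select$(q,2)$ on the negated leaves. In stage $i$, average $\lceil(\lambda+4)L_i/(2\alpha^2)\rceil$ pulls of each survivor. By (2), this costs $\lesssim\lambda nL_q/\alpha^2$.

Apply Hoeffding's bound and Lemma 1, with $\lambda+1$ in place of $\lambda$. The row is underestimated by more than $\alpha$ with probability at most $n^{-\lambda}$. It is overestimated by more than $\alpha$ with probability at most

$$\sum_{i\le q}e^{-(\lambda+4)L_i}\le e^{-(\lambda+3)L_q}.$$

Now run Select$(j,2)$ on the rows, using these $q$-round estimates in stage $q$. This takes $\sum_{q\le j}q=T_2(j)$ rounds and $\lesssim\lambda n^2L_j/\alpha^2$ queries. By Lemma 1 with $\beta_q=n^{-\lambda}$, each of the two errors of $\hat u$ has probability at most $n^{1-\lambda}$.

If $d=2$, return $\hat a$. It fails with probability at most $n^{1-\lambda}+e^{1-\lambda}\le\delta$.

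If $d\ge3$, treat all $n^{d-2}$ nodes of height 2 in parallel. All their estimates are within $\alpha$, except with probability $2n^{d-1-\lambda}\le\delta$. Maxima and minima preserve this accuracy. So the best child of the root under the estimates is $\epsilon$-optimal. $\square$

**Proof of Lemma 5.** Let $\Lambda_s$ be the likelihood ratio after $s$ rounds. Let $\sigma$ be the first $s$ with $\ln\Lambda_s>x_s$, or $\infty$ if there is none.

Apply the hypothesis to the $s$-round learner that follows the given one but makes no pulls after round $\sigma$. This gives

$$P_1[\sigma=s]\le\sum_{r\le s}\pi_r\,\mathbf E_1[N_r\mathbf 1_{\sigma\ge r}]+\eta .$$

The variable $N_r\mathbf 1_{\sigma\ge r}$ is determined by the seed and the first $r-1$ rounds. Hence

$$\mathbf E_1[N_r\mathbf 1_{\sigma\ge r}]=\mathbf E_0[\Lambda_{r-1}N_r\mathbf 1_{\sigma\ge r}]\le e^{x_{r-1}}\mathbf E_0N_r .$$

Sum over $s\le t$, and note that $\ln\Lambda_t>x_t$ implies $\sigma\le t$. $\square$

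**Proof of Lemma 6.** Put $Z_a=\Lambda_a\mathbf 1_{\Lambda_a\le M}$. Let $\bar Z$ and $\bar\Lambda$ be the averages over $a$. Then $\bar\Lambda$ is the likelihood ratio of the mixture, and $\mathbf E_0\bar Z=1-\rho$.

For $a\ne b$, the product $\Lambda_a\Lambda_b$ is the likelihood ratio of the law in which both copies follow prior 1. So $\mathbf E_0Z_aZ_b\le1$. Also $\mathbf E_0Z_a^2\le M$. Therefore

$$\mathbf E_0(\bar Z-1)^2\le M/m+2\rho .$$

Part (a) follows from

$$(\sqrt{\bar\Lambda}-1)^2\le2(\bar\Lambda-\bar Z)+2(\bar Z-1)^2 .$$

For part (b), average the inequality $P_{(a)}[\hat a=a]\le P_{(a)}[\Lambda_a>M]+M\,P_0[\hat a=a]$ over $a$. $\square$

**Proof of Lemma 7.** Let $\Lambda_u$ be the old likelihood ratio on copy $u$. The new one is

$$\prod_u\phi(\Lambda_u),\qquad \phi(z)=\frac{1-p_1+p_1z}{1-p_0+p_0z}.$$

Fix $u$. Simulate the other copies from the new prior 1, and let $F_0,F_1$ be the transcript laws of the induced learner under the two old priors. Let $D_u$ be their distance $D$, and put $F_{(y)}=(1-p_y)F_0+p_yF_1$.

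Then $\mathbf E_1\ln\phi(\Lambda_u)$ is the KL divergence of $F_{(1)}$ from $F_{(0)}$. Bounding it by $\chi^2$ gives

$$\mathbf E_1\ln\phi(\Lambda_u)\le\frac{(p_1-p_0)^2}{p}\int\frac{(dF_1-dF_0)^2}{dF_1+dF_0}\le\frac{2(p_1-p_0)^2}{p}\,D_u .$$

Let $N_{r,u}$ count the pulls of copy $u$ in round $r$. Since $F_{(1)}\ge pF_0$, the hypothesis gives

$$D_u\le p^{-1}\sum_r\pi_r\mathbf E_1N_{r,u}+\eta .$$

Sum over $u$. $\square$

**Proof of Lemma 8.** We use induction on $h$, and Lemma 2 throughout. Put $j=j_h(t)$ and $t'=t-T_h(j-1)$, so that $c_h(t)=L_jc_{h-1}(t')\le L_j^h$. Write $X=\operatorname{Log}(c_h(t-s)/c_h(t))$.

*Case 1: $t-s<T_h(j-1)$.* Then $j\ge2$ and $c_h(t-s)\ge L_{j-2}$. Also $c_h(t)\lesssim L_{j-1}\lesssim\sqrt{L_{j-2}}$. Hence $X\gtrsim L_{j-1}\gtrsim c_h(t)$, which suffices because $c_{h-1}(s)\ge1$.

*Case 2: $T_h(j-1)\le t-s<T_h(j)$.* Then $c_h(t-s)\ge L_{j-1}$ and $c_h(t)\lesssim\sqrt{L_{j-1}}$, so $X\gtrsim L_j$. Also $s\le t'$, so $c_{h-1}(s)\gtrsim c_{h-1}(t')$. Multiply the two bounds.

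*Case 3: $t-s\ge T_h(j)$.* Then $s<T_h(j+1)-T_h(j)=T_{h-1}(j+1)$. This is impossible for $h=1$. For $h\ge2$ it gives $j_{h-1}(s)\le j$, and so (1) yields

$$c_{h-1}(s)\gtrsim L_j\,c_{h-2}(s).$$

Moreover $j_h(t-s)=j$, so

$$\frac{c_h(t-s)}{c_h(t)}=\frac{c_{h-1}(t'-s)}{c_{h-1}(t')}.$$

The induction hypothesis gives $c_{h-1}(t')\lesssim c_{h-2}(s)X$. Multiply by $L_j$. $\square$

**Proof of Lemma 9.** Put $\omega=2^{1-h}$ and

$$x_s=2+\frac\omega2\ln\max\Big\{1,\frac{c_h(t-s)}{c_h(t)}\Big\},\qquad0\le s\le t .$$

Then $x_t\le2+\frac12\ln n\le\ln M$.

Let $1\le r\le s\le t$. Apply Lemma 8 to the pairs $(t,s)$ and $(t-r+1,s-r+1)$. Both leave $t-s$ rounds. Since $c_h(t)\lesssim c_h(t-r+1)$, we get

$$c_h(t)\lesssim c_{h-1}(s)\,x_s,\qquad c_h(t-r+1)\lesssim c_{h-1}(s-r+1)\,x_s .$$

Their geometric mean, with weights $1-\omega$ and $\omega$, is

$$B_r:=c_h(t)^{1-\omega}c_h(t-r+1)^{\omega}\lesssim b_{h-1}(s,r)\,x_s .$$

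Note that $B_r$ does not depend on $s$. By (4), the hypothesis of Lemma 5 therefore holds with prices $\pi_r\lesssim A/B_r$ and the same $\eta$. Finally,

$$\frac{e^{x_{r-1}}}{B_r}\lesssim\frac1{B_r}\Big(\frac{c_h(t-r+1)}{c_h(t)}\Big)^{\omega/2}=\frac1{b_h(t,r)} .$$

Lemma 5 gives the claim. $\square$

**Proof of Lemma 10.** The transitions do not depend on the types, so a learner can simulate them from its seed. An $R$-round planner thus gives an $R$-round learner for the level-1 arms, with at most as many queries.

Let $P_0$ be the law when the root has type 0. Let $P_{(a)}$ be the law when root action $a$ alone has type 1.

*Step 1: a correct planner finds $a$.* For $H=1$, action $a$ is better than all others by $6\epsilon$.

For $H\ge2$ and $h<H$, let $\mu_{h,z}$ be the expected value of a level-$h$ state of type $z$. All values lie in $[0,1]$. We have $\mu_{1,0}=p$ and $\mu_{1,1}=1-p$. For $2\le h<H$,

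$$\mu_{h,1}\ge\mu_{h-1,1}-p,\qquad \mu_{h,0}\le\mu_{h-1,0}+p+\sqrt{\ln n/(2K)}\le\mu_{h-1,0}+2p .$$

Hence $\mu_{H-1,1}-\mu_{H-1,0}\ge1-3pH=1/2$.

The value of a root action is a mean of $K\ge\epsilon^{-2}\ln n$ independent state values. Its expectation is larger by at least $3\epsilon$ for type 1 than for type 0. By Hoeffding's bound, $a$ is the only $\epsilon$-optimal action, except with probability $ne^{-2K\epsilon^2}\le1/n$.

In both cases, a correct planner satisfies

$$\frac1n\sum_aP_{(a)}[\hat a=a]\ge\frac12-\frac1n. \tag{6}$$

*Step 2: induction on the level.* The subtree of a state or an action is a test, whose priors are given by the two types. Let $\Delta_h$ be the value of $p_1-p_0$ at level $h$, and put $\eta_h=(R\ln n)^h/\sqrt n$.

We claim that for $s\le R$, every $s$-round learner for a level-$h$ action has

$$\mathrm{KL}\lesssim\Delta_h^2\Big(\frac Rn\Big)^{h-1}\sum_{r\le s}\frac{\mathbf E_1N_r}{b_{h-1}(s,r)}+\frac{\eta_h}R. \tag{7}$$

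For $h=1$ this is (3), since $b_0=1$.

Assume (7), and take a $t$-round learner for a level-$h$ state, with $t\le R$. For each action, apply Lemma 9 to the learner induced by simulating the other actions with type 0. All the resulting costs are measured under one law, that of a state of type 0. Averaging over the $n$ actions and applying Lemma 6(a) gives

$$\max\{\rho,D\}\lesssim\Delta_h^2\Big(\frac Rn\Big)^{h}\sum_{r\le t}\frac{\mathbf E_0N_r}{b_h(t,r)}+\eta_h. \tag{8}$$

If $h<H$, apply Lemma 7 to (8). We have $\Delta_h\le1$, and $\Delta_{h+1}^2K\lesssim\ln n$ at level $h+1$. This proves (7) for $h+1$.

*Step 3: the root.* Use (8) with $h=H$ and $t=R$. Since $\Delta_H=6\epsilon$ and $b_H(R,r)\gtrsim c_H(R)$,

$$\rho\lesssim\frac{\epsilon^2R^H\,\mathbf E_0N}{n^Hc_H(R)}+\eta_H .$$

As $R\le J^H$, we have $\eta_H\to0$. By (6) and Lemma 6(b), $\rho\ge\frac12-o(1)$. Finally, $P_0$ is a mixture of valid instances, so $\mathbf E_0N$ is at most the planner's worst-case expected cost. $\square$

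**Proof of Lemma 11.** Under $P_1$ every leaf of the row is marked. Let $\Lambda_b'$ and $\Lambda_b''$ be the likelihood ratios, plain against marked, of the early and the late outcomes of leaf $b$. Then

$$1/\Lambda=\frac1n\sum_b\Lambda_b'\Lambda_b'' .$$

Let $G=\{b:\Lambda'_b\ge e^{-x/2}\}$. Apply (3) and (4) to $1/\Lambda_b'$ for each leaf. This gives $\mathbf E_1[n-|G|]\lesssim\epsilon^2\mathbf E_1N_{\rm early}/x$, and so

$$P_1[|G|<n/2]\lesssim\frac{\epsilon^2\,\mathbf E_1N_{\rm early}}{nx}.$$

If $|G|\ge n/2$ and $\Lambda>e^x$, then

$$W:=\frac1{|G|}\sum_{b\in G}\Lambda_b''<2e^{-x/2}<\frac13 .$$

This cannot happen when $q=0$, since then $W=1$.

For $q\ge1$, condition on an early transcript with $|G|\ge n/2$. The leaf means are deterministic under $P_1$, so conditioning does not change the law of later pulls. The late part induces a $q$-round learner on $G$. For this learner, $W$ is the likelihood ratio of "one uniformly chosen leaf of $G$ is plain" against "all are marked".

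Apply (3), then Lemma 9 with $h=1$, and then Lemma 6(a) with $m=|G|$. Since $b_1(q,r)\ge L_q$, we get, conditionally on the early transcript,

$$P_1[W<1/3]\le6\,\mathbf E_1(\sqrt W-1)^2\lesssim\frac{q\epsilon^2\,\mathbf E_1N_{\rm late}}{nL_q}+\frac1{\sqrt n}.$$

Average over the early transcript. $\square$

**Proof of Lemma 12.** Stop the learner just before any round that would take its total above $B=1/(4\gamma)$. Let $N'$ and $D'$ refer to the stopped learner, and let $\mathcal E$ be the event that it is stopped. By the hypothesis and (5),

$$D'\le\gamma\mathbf E_0N'+\eta\le2\gamma\mathbf E_1N+D'/2+\eta .$$

So $D'\le4\gamma\mathbf E_1N+2\eta$.

Markov's inequality gives $P_1[\mathcal E]\le4\gamma\mathbf E_1N$. The stopped transcript determines $\mathcal E$, so (5) gives $P_0[\mathcal E]\le2P_1[\mathcal E]+2D'$. The two transcripts agree outside $\mathcal E$. Hence

$$D\le D'+P_0[\mathcal E]+P_1[\mathcal E]\le24\gamma\mathbf E_1N+6\eta.\qquad\square$$

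**Proof of Lemma 13.** Add empty rounds until there are

$$t=T_2(j+1)-1=\sum_{q=1}^j(q+1)\le2R .$$

Divide them, in order, into blocks $\mathcal B_j,\dots,\mathcal B_1$ with $|\mathcal B_q|=q+1$. Put $\mathcal B_0=\{t+1\}$. For $r\in\mathcal B_q$, define

$$x_{r-1}=\begin{cases}4&q=j,\\ 4+L_{q+1}/2&q<j.\end{cases}$$

In particular $x_t=\ln M$.

*Rows.* Let $1\le s\le t$ and $s+1\in\mathcal B_q$. Among the first $s$ rounds, call those in $\mathcal B_q$ late. There are at most $q$ of them. An early round lies in some $\mathcal B_i$ with $i>q$, and then $x_s\ge L_i/2$.

By Lemma 11, the hypothesis of Lemma 5 holds for a row, with $\eta\lesssim n^{-1/2}$ and

$$\pi_r\lesssim\frac{j\epsilon^2}{nL_i}\qquad(r\in\mathcal B_i).$$

For $r\in\mathcal B_i$ with $i<j$, (2) gives $e^{x_{r-1}}/L_i\lesssim L_i^{-1/2}\lesssim1/L_j$. For $i=j$ we have $e^{x_{r-1}}/L_i=e^4/L_j$. So

$$P_1[\Lambda>M]\lesssim\frac{R^2\epsilon^2\,\mathbf E_0N}{nL_j}+\frac R{\sqrt n}.$$

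*Height 2.* Put $\gamma_h=R^2\epsilon^2/(n^hL_j)$. A plain node of height 2 has $n$ marked rows. Averaging over the rows and applying Lemma 6(a) gives

$$\max\{\rho,D\}\lesssim\gamma_2\,\mathbf E_{\rm plain}N+R/\sqrt n .$$

We have $R/\sqrt n\to0$. If $d=2$, correctness and Lemma 6(b) give $\rho\ge\frac12-o(1)$, which proves the first claim.

*Greater heights.* Suppose that $D\lesssim\gamma_h\mathbf E_{\rm plain}N+R/\sqrt n$ for every $t$-round learner at height $h$. By Lemma 12, the same holds with $\mathbf E_{\rm marked}N$.

At a plain node of height $h+1$, all children are marked. Let $D_a$ be the distance between its law and the law $P_{(a)}$ in which child $a$ is plain. The induced learners give

$$\frac1n\sum_aD_a\lesssim\gamma_{h+1}\,\mathbf E_{\rm plain}N+R/\sqrt n. \tag{9}$$

The function $(\sqrt z-1)^2$ is convex, so $D\le\frac1n\sum_aD_a$. This continues the induction.

At the root, correctness and (5) give

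$$\frac12\le\frac1n\sum_aP_{(a)}[\hat a=a]\le\frac2n+\frac2n\sum_aD_a .$$

Together with (9), this yields $\mathbf E_{\rm plain}N\gtrsim1/\gamma_d$, which is the first claim.

*Any number of rounds.* At a leaf, $D\lesssim\epsilon^2\mathbf EN$ under either prior, by (3). Run the last induction from height 0, with $\gamma_h=\epsilon^2/n^h$ and no additive term. Its constants do not depend on the number of rounds. This proves the second claim. $\square$

**Proof of Theorem 3.** For the bound $\mathcal Q_{\rm plan}(R)\gtrsim n^H$, use the hidden-reward argument of [4]. Take a deterministic $n$-ary tree, and give reward 1 to one uniformly chosen last action. Until it queries this action, the planner behaves as on the all-zero instance. So it succeeds with probability at most $\mathbf E_0N/n^H+1/n$, where $\mathbf E_0N$ is its expected cost on that instance. The corresponding bound for games is in Lemma 13.

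Since $c_H(T_H(J))=1$, Theorem 1 shows that

$$T_H(J)=(1+o(1))J^H/H!$$

rounds suffice for $O(n^H)$ queries.

Conversely, let $R\le T_H(J)$ and $\mathcal Q_{\rm plan}(R)\le Cn^H$. Put $j=j_H(R)$. By Lemma 2 and Theorem 1,

$$L_j\le c_H(R)=O(R^H)=O(J^{H^2}).$$

Hence $j\ge J-\log^*L_j=(1-o(1))J$, and $R\ge T_H(j)\ge j^H/H!$. This proves (a).

The same argument, with Theorem 2 and $T_2$ in place of Theorem 1 and $T_H$, proves (b). $\square$
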